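\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\SetAlCapSkip{1em}

\title{A Center a Little Closer: Tight Fairness Bounds in Euclidean Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When $k$ facilities are to serve $n$ people, a person's neighborhood radius is the distance within which she finds $n/k$ members of the population. Jung, Kannan, and Lutz showed that everyone can be given a facility within twice her neighborhood radius. They asked whether the factor 2 can be improved in Euclidean space, where their lower bound was $\sqrt2$, and they proposed allowing facilities at locations where nobody lives.

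We address both questions. When facilities may be placed anywhere, we give a deterministic polynomial-time algorithm that guarantees a factor of $2-1/(32k^2)$ in every dimension, and we show that $2-\Theta(1/k^2)$ is optimal even in the plane. In every fixed dimension $d\ge2$ we also find the value of additional facilities: with $k+s-1$ of them, where $1\le s\le(k-3)/5$, the optimal factor is $2-\Theta(s^2/k^2)$. When facilities must be placed at members of the population, the optimal factor in the plane is exactly 2 for every $k\ge8$.
\end{abstract}

\section{Introduction}

A trip that is routine in the countryside can be a hardship in a city, so a fair placement of clinics or schools should measure each person's trip against a local standard. Jung, Kannan, and Lutz~\cite{JKL} proposed such a standard. Given $n$ individuals and a number $k$, the \emph{neighborhood radius} $NR(i)$ is the radius of the smallest ball about individual $i$ that holds at least $n/k$ individuals. A set of centers achieves \emph{$\alpha$-fairness} if every $i$ has a center within distance $\alpha\cdot NR(i)$. Their main theorem says that 2-fairness can be achieved efficiently with $k$ centers.

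Later work has combined this requirement with cost objectives, at the price of a larger factor~\cite{MV,VY,DKM}. Kellerhals and Peters~\cite{KP} obtain the factor 2 together with proportional fairness, in a model that permits centers away from the population. To our knowledge, 2 has remained the best guarantee for general $k$, even in the plane and even with unrestricted centers.

The factor 2 is optimal for general metric spaces, but facilities are usually placed on a map. For Euclidean space, \cite{JKL} leaves open the gap between $\sqrt2$ and $2$. It also suggests allowing \emph{Steiner points}, that is, centers outside the population. This leads to the following problem.

\begin{description}
\item[Euclidean Fairness:] Given $k$ and $d$, find the least $\alpha$ such that every population in $\mathbb R^d$ admits an $\alpha$-fair set of at most $k$ centers, with or without Steiner points.
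\end{description}

We prove the following.

\begin{itemize}
\item With Steiner points, an efficient algorithm achieves $\alpha\le 2-1/(32k^2)$ using at most $k$ centers, for every population in every dimension (Theorem~\ref{thm:main}).
\item With $k+s-1$ centers, where $1\le s\le k$, an efficient algorithm achieves $\alpha\le2-\Omega\big(s^2/(\Lambda k)^2\big)$, where $\Lambda=\min\{d,\log_2(2s)\}$ (Theorem~\ref{thm:extra}).
\item For $k\ge5s+3$, there are populations in the plane for which every set of $k+s-1$ centers has $\alpha\ge2-44s^2/k^2$ (Proposition~\ref{prop:steiner}). The improvement over 2 is therefore of optimal order in the first result for every $d\ge2$, and in the second for every fixed $d\ge2$.
\item Without Steiner points, no improvement over 2 is possible in the plane for any $k\ge8$ (Proposition~\ref{prop:discrete}). This closes the gap left in~\cite{JKL}.
\end{itemize}

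\section{Defining $\alpha$-fairness with Steiner Points}

Let $P$ be a population of $n$ individuals in $\mathbb R^d$, and let $1\le k\le n$. We identify individuals with their locations. As in~\cite{JKL}, several individuals may share a location, and each of them is counted. Writing $B(x,r)$ for the closed ball of radius $r$ about $x$, we define
\[NR(i)=\min\{r:|B(i,r)\cap P|\ge n/k\}\qquad\text{and}\qquad\alpha_{P,k}(S)=\max_{i\in P}\frac{\dist(i,S)}{NR(i)}\,,\]
where $0/0=1$ and $c/0=\infty$ for $c>0$. Unless we say otherwise, $S$ may be any finite subset of $\mathbb R^d$. Neighborhood radii are determined by $k$ even when $|S|>k$. Running times count arithmetic operations on real numbers.

It is convenient to give each individual an arbitrary radius $r_i\ge0$ and the ball $B_i=B(i,r_i)$; the case of interest is $r_i=NR(i)$. We call $i$ and $j$ \emph{adjacent} if $B_i$ and $B_j$ intersect, that is, if $\|i-j\|\le r_i+r_j$. In particular, everyone is adjacent to herself. When $r_i=NR(i)$, each ball holds at least $n/k$ individuals, so
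\begin{equation}\label{eq:packing}
\text{no $k+1$ of the balls $B_i$ are pairwise disjoint.}
\end{equation}

The algorithm of~\cite{JKL} repeatedly opens a center at an individual of minimum radius and discards everyone adjacent to her. The same greedy method appears in Plesn\'ik's algorithm for weighted $k$-center~\cite{Plesnik} and in the density nets of Chan, Dinitz, and Gupta~\cite{CDG}. Two examples show what must change if each step is to do better than 2.

\begin{example}[A surrounded individual]
Take three individuals of radius 1 at $-2$, $0$, and $2$ on a line. The middle one has minimum radius and is adjacent to both of the others, yet no point is at distance less than 2 from all three. The choice of individual therefore matters, as well as the position of the center.
\end{example}

\begin{example}[An outermost individual]\label{ex:outer}
For any points $x,y,o$ and $z=(1-\lambda)x+\lambda o$, expanding the squares gives
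\begin{equation}\label{eq:identity}
\|y-z\|^2=(1-\lambda)\|y-x\|^2+\lambda\big(\|y-o\|^2-\|x-o\|^2\big)+\lambda^2\|x-o\|^2\,.
\end{equation}
Suppose that all radii are 1 and that $x$ is an individual farthest from $o$, at distance $D\ge2$. With $\lambda=2/D^2$, every $y$ adjacent to $x$ satisfies $\|y-z\|^2\le4(1-\lambda)+\lambda^2D^2=4-4/D^2$.
\end{example}

When radii vary, an outermost individual may have a large ball, while an individual with a small ball may be surrounded. Our algorithms balance these two considerations.

\section{Theoretical Results}

We first improve on the factor 2 with $k$ centers, then show how the improvement grows with the number of centers, and finally prove the lower bounds.

\subsection{A Better-Than-2-Fair Algorithm}

Fix a parameter $T\ge2$, and put
\[\lambda=\frac{2}{T^2+2}\qquad\text{and}\qquad\alpha_T=2-\frac{\lambda}{2}=2-\frac1{T^2+2}\,.\]
A point $z$ \emph{serves} $i$ if $\|i-z\|\le\alpha_Tr_i$. The procedure \textsc{NextCenter} takes a nonempty set $Z$ of individuals who are not yet served. It starts at a member $o$ of minimum radius and walks until it reaches a local minimum of a potential that favors small radius and large distance from $o$. It then steps slightly back toward $o$.

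\begin{algorithm2e}[ht]
\SetAlgoLined
choose $o\in\argmin_{i\in Z}r_i$, and let $\phi(i)=r_i^2-\|i-o\|^2/T^2$\\
$x=o$\\
\While{some $y\in Z$ adjacent to $x$ has $\phi(y)<\phi(x)$}{$x=y$}
\Return $z=(1-\lambda)x+\lambda o$
\caption{$\textsc{NextCenter}(Z,T)$}
\end{algorithm2e}

The walk takes fewer than $n$ steps, since $\phi$ strictly decreases. We call its final individual $x$ the \emph{anchor} of $z$.

\begin{lemma}\label{lem:shift}
If the anchor satisfies $\|x-o\|\le Tr_o$, then $z$ serves every $y\in Z$ adjacent to $x$, including $x$ itself.
\end{lemma}

\begin{proof}
We bound the three terms of~\eqref{eq:identity}. Adjacency, the stopping condition $\phi(x)\le\phi(y)$, and the inequality $r_o\le r_y$ give, respectively,
\[\|y-x\|^2\le2(r_x^2+r_y^2)\,,\qquad\|y-o\|^2-\|x-o\|^2\le T^2(r_y^2-r_x^2)\,,\qquad\|x-o\|^2\le T^2r_y^2\,.\]
Since $\lambda T^2=2(1-\lambda)$, the terms involving $r_x$ cancel:
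\begin{align*}
\|y-z\|^2&\le2(1-\lambda)(r_x^2+r_y^2)+2(1-\lambda)(r_y^2-r_x^2)+2\lambda(1-\lambda)r_y^2\\
&=(4-2\lambda-2\lambda^2)\,r_y^2\le(2-\lambda/2)^2\,r_y^2\,.\qedhere
\end{align*}
\end{proof}

Our main algorithm repeats this procedure, with $T$ large enough that the hypothesis of Lemma~\ref{lem:shift} always holds.

\begin{algorithm2e}[ht]
\SetAlgoLined
$T=\sqrt8\,(2k-1)$, \ $Z=P$, \ $S=\emptyset$\\
\While{$Z\ne\emptyset$}{
$z=\textsc{NextCenter}(Z,T)$\\
$S=S\cup\{z\}$\\
$Z=\{i\in Z:\|i-z\|>\alpha_Tr_i\}$}
\Return $S$
\caption{$\textsc{ShiftedKCenter}(P,k)$}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
For any radii satisfying~\eqref{eq:packing}, \textsc{ShiftedKCenter} runs in time $O(n^2(d+k))$ and returns a set $S$ of at most $k$ centers with
\[\dist(i,S)\le\Big(2-\frac1{32k^2}\Big)r_i\quad\text{for all }i\in P\,.\]
In particular, it achieves $\big(2-\frac1{32k^2}\big)$-fairness on every instance, in every dimension.
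\end{theorem}

\begin{proof}
Consider one call to \textsc{NextCenter}. In the adjacency graph on the individuals visited by the walk, take a shortest path $o=x_0,x_1,\ldots,x_\ell=x$. The individuals $x_0,x_2,x_4,\ldots$ are pairwise nonadjacent, so~\eqref{eq:packing} gives $\ell\le2k-1$.

Let $D=\max_j\|x_j-o\|$. Each $x_j$ satisfies $\phi(x_j)\le\phi(o)=r_o^2$, and hence $r_{x_j}^2\le r_o^2+D^2/T^2$. Every edge of the path therefore has length at most $2\sqrt{r_o^2+D^2/T^2}$, and
\[D^2\le4(2k-1)^2\Big(r_o^2+\frac{D^2}{T^2}\Big)=\frac{T^2r_o^2+D^2}{2}\,.\]
Thus $\|x-o\|\le D\le Tr_o$, and Lemma~\ref{lem:shift} applies.

It follows that each iteration removes from $Z$ its anchor and everyone adjacent to that anchor. The anchors' balls are then pairwise disjoint, so there are at most $k$ iterations. At termination everyone is served, and $T^2+2=32k^2-32k+10\le32k^2$ gives the stated factor. Distances and neighborhood radii can be computed in time $O(n^2d)$, and each iteration takes time $O(n^2+nd)$.
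\end{proof}

Theorem~\ref{thm:main} can be read as a counterpart, for $k$ points and unequal radii, of Jung's theorem~\cite{Jung}, which implies that pairwise intersecting unit balls have a common point after dilation by $\sqrt2$. Since only~\eqref{eq:packing} is used, the theorem also holds for the smaller neighborhoods that need only contain more than $n/(k+1)$ individuals.

\subsection{Using Additional Centers}

The gain in Theorem~\ref{thm:main} is of order $1/k^2$ because a walk may have to cross about $k$ disjoint balls. We now spend additional centers on barriers that keep the walks short. Radii can vary over arbitrarily many scales, so we must also keep the cost of the barriers from growing with the number of scales.

In this subsection $r_i=NR(i)$. Fix an integer $s$ with $1\le s\le k$, and set
\[\Lambda=\min\{d,\log_2(2s)\}\,,\qquad\eta=\frac{s}{9k}\,,\qquad L=\Big\lceil\frac{3\Lambda}{\eta}\Big\rceil\,,\qquad T=48L+6\,.\]
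Note that $\alpha_T\ge7/4>\sqrt3$. For $A\subseteq P$, let $\mu(A)=k|A|/n$, and let $W(A)$ be the set of all individuals of $P$ who lie in $\bigcup_{i\in A}B_i$. Then $\mu(P)=k$, and $\mu(W(A))\ge1$ whenever $A$ is nonempty.

The first lemma bounds the cost of serving a barrier. Its three-ball argument is due to Nagarajan, Schieber, and Shachnai~\cite{NSS}, and was extended to unequal radii by Lee, Nagarajan, and Wang~\cite{LNW}. We give the short proof.

\begin{lemma}\label{lem:barrier}
For any $X\subseteq P$, one can find in polynomial time a set of at most $2\mu(W(X))$ centers that serves every member of $X$.
\end{lemma}

\begin{proof}
Scan $X$ in order of nondecreasing radius, selecting $i$ whenever no previously selected individual is within distance $\sqrt3\,r_i$. The selected locations serve $X$, and distinct selected $i,j$ satisfy $\|i-j\|^2>3\max\{r_i^2,r_j^2\}$. If a point $p$ lay in the balls of three selected individuals $a,b,c$, we would have
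\[3(r_a^2+r_b^2+r_c^2)<\|a-b\|^2+\|b-c\|^2+\|c-a\|^2\le3\big(\|a-p\|^2+\|b-p\|^2+\|c-p\|^2\big)\,,\]
which is impossible. So each member of $W(X)$ lies in at most two selected balls, while each selected ball holds at least $n/k$ members of $W(X)$.
\end{proof}

The second lemma finds the barriers. It adapts the standard region-growing technique~\cite{Awerbuch,LR} to the weights $\mu(W(\cdot))$.

\begin{lemma}\label{lem:cut}
Let $u>0$, and let $Y\subseteq P$ consist of individuals of radius at most $u$. One can find in polynomial time a set $X\subseteq Y$ with $\mu(W(X))\le\eta\,\mu(W(Y))$ such that every connected component of the adjacency graph on $Y\setminus X$ has Euclidean diameter at most $16Lu$.
\end{lemma}

\begin{proof}
We use induction on $|Y|$; the empty case is trivial. Write $W=W(Y)$, and choose $c\in W$ to maximize $\mu(W\cap B(c,4Lu))$. For integers $j\ge0$, define
\[v_j=\mu(W\cap B(c,4ju))\qquad\text{and}\qquad X_j=\{i\in Y:(4j+1)u<\|i-c\|\le(4j+3)u\}\,.\]
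Every $p\in W(X_j)$ satisfies $4ju<\|p-c\|\le4(j+1)u$, so $\mu(W(X_j))\le v_{j+1}-v_j$.

We claim that $\mu(W(X_j))\le\eta v_j$ for some $0\le j<2L$. Suppose not. Then each of these sets $X_j$ is nonempty, so $v_{j+1}\ge v_j+1$ and hence $v_L\ge L$. Also $v_{j+1}>(1+\eta)v_j\ge2^\eta v_j$, which gives
\[v_{2L}>2^{\eta L}v_L\ge8^\Lambda v_L\ge\min\{5^d,s\}\,v_L\,.\]
However, $v_{2L}\le k\le sL\le sv_L$. To see that also $v_{2L}\le5^dv_L$, take a maximal subset of $W\cap B(c,8Lu)$ with pairwise distances greater than $4Lu$. The balls of radius $2Lu$ about its members are disjoint and lie in $B(c,10Lu)$, so it has at most $5^d$ members. The balls of radius $4Lu$ about them cover $W\cap B(c,8Lu)$, and by the choice of $c$, each holds a part of $W$ of weight at most $v_L$. This contradiction proves the claim.

Fix such a $j$, and split $Y\setminus X_j$ into
\[I=\{i\in Y:\|i-c\|\le(4j+1)u\}\qquad\text{and}\qquad O=\{i\in Y:\|i-c\|>(4j+3)u\}\,.\]
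The set $I$ has diameter at most $16Lu$, and no member of $I$ is adjacent to a member of $O$. Since $c\in B_i$ for some $i\in Y$, the set $I$ is nonempty. We may therefore apply the induction hypothesis to $O$, obtaining $X'\subseteq O$. Let $X=X_j\cup X'$. The components of $Y\setminus X$ have the required diameter. Finally, $W(O)$ avoids $B(c,4ju)$, so
\[\mu(W(X))\le\eta v_j+\eta\,\mu(W(O))\le\eta\,\mu(W)\,.\qedhere\]
\end{proof}

In the next algorithm, $Z$ always denotes the set of individuals not served by the current set $S$. It is updated whenever a center is added. We call an iteration of the outer loop a \emph{phase}.

\begin{algorithm2e}[ht]
\SetAlgoLined
$S=$ the set of locations of individuals with radius $0$\\
\While{$Z\ne\emptyset$}{
$\rho=\min_{i\in Z}r_i$, \ $Y=\{i\in Z:r_i\le3\rho\}$\\
obtain $X\subseteq Y$ from Lemma~\ref{lem:cut} with $u=3\rho$\\
add to $S$ the centers given by Lemma~\ref{lem:barrier} for $X$\\
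\While{some $i\in Z$ has $r_i<2\rho$}{$S=S\cup\{\textsc{NextCenter}(Z,T)\}$}}
\Return $S$
\caption{$\textsc{BarrierKCenter}(s,P,k)$}
\end{algorithm2e}

\begin{theorem}\label{thm:extra}
For $1\le s\le k$, \textsc{BarrierKCenter} runs in polynomial time and returns a set $S$ of at most $k+s-1$ centers with
\[\alpha_{P,k}(S)\le2-\Big(\frac{s}{1400\,\Lambda k}\Big)^2\,,\qquad\text{where }\Lambda=\min\{d,\log_2(2s)\}\,.\]
\end{theorem}

\begin{proof}
We first show that Lemma~\ref{lem:shift} applies to every call of \textsc{NextCenter}. At the time of a call, all of $X$ is served, so every member of $Z$ with radius at most $3\rho$ belongs to $Y\setminus X$. This includes the starting individual $o$, for whom $\rho\le r_o<2\rho$. Let $K$ be her component in $Y\setminus X$. Its diameter is at most $48L\rho$.

Suppose that the walk moves from some $x\in K$ to $y$. Then
\[\|y-o\|\le48L\rho+r_x+r_y\le(T-3)\rho+r_y\,.\]
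Since $\phi(y)<\phi(o)$, we also have $r_y\le r_o+\|y-o\|/T$. Together these give $(T-1)r_y\le(3T-3)\rho$, so $r_y\le3\rho$ and $y\in K$. Thus the walk never leaves $K$, and its anchor is within distance $48L\rho\le Tr_o$ of $o$, as required.

Each call therefore removes its anchor from $Z$. Each phase serves at least one new individual, so the algorithm terminates in polynomial time with everyone served. Since $\Lambda k/s\ge1$, we have $T\le48(27\Lambda k/s+1)+6\le1350\Lambda k/s$, and so $T^2+2\le(1400\Lambda k/s)^2$. This proves the fairness bound.

It remains to count centers. For each center placed in the first line, designate one individual of radius 0 at that location as its anchor. Such a center also serves everyone adjacent to its anchor. All anchors consequently have pairwise disjoint balls, and at most $k$ centers have anchors.

The remaining centers come from Lemma~\ref{lem:barrier}, and a phase adds at most $2\eta\,\mu(W(Y))$ of them. We claim that each $p\in P$ belongs to $W(Y)$ in at most four phases. Let $\rho$ be the minimum radius in the first such phase, so that $p\in B_i$ for some $i$ with $r_i\le3\rho$. The minimum radius at least doubles from each phase to the next. At the start of any phase that comes four or more phases later, all radii in $Z$ are therefore at least $16\rho$. By then $i$ is served by some center $z$, and $\|p-z\|\le3r_i\le9\rho$. Any $j$ with $r_j\ge16\rho$ and $p\in B_j$ satisfies
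\[\|j-z\|\le r_j+9\rho\le\tfrac{25}{16}\,r_j\le\alpha_Tr_j\,,\]
so $j\notin Z$. This proves the claim.

Summing over all phases, the number of centers without anchors is at most $2\eta\cdot4k=8s/9$. As this number is an integer, it is at most $s-1$.
\end{proof}

In particular, for $0<\epsilon\le1$, the choice $s=\lceil\epsilon k\rceil$ uses at most $(1+\epsilon)k$ centers and achieves a factor of $2-\Omega(\epsilon^2/d^2)$, independent of $n$ and $k$.

\subsection{Lower Bounds}

A single family of planar instances gives both of our lower bounds, and it embeds in $\mathbb R^d$ for every $d\ge2$. It realizes geometrically the familiar gap between fractional and integral edge covers of an odd cycle. Chains of evenly spaced points play a related role in hardness proofs for planar clustering~\cite{MS,FG}.

Let $s\ge1$ and $k\ge5s+3$. Let $N$ be the largest odd integer with $N\le(2k-1)/(2s+1)$, so that $N\ge5$. Draw $2s+1$ regular polygons of side length 2, at distance at least 4 from one another. Of these, $2s$ have $N$ sides each, and the last has $2k-1-2sN$ sides. Every polygon thus has an odd number of sides, at least $N$, and there are $2k-1$ sides in total.

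The population $P_{k,s}$ has one individual at each vertex and $k$ individuals at the midpoint of each side. Then
\[1<\frac nk=\frac{(2k-1)(k+1)}{k}<2k+1\,.\]
The closed unit ball about a vertex holds $2k+1$ individuals, and any smaller ball about it holds just one. Hence \emph{every vertex has neighborhood radius 1}.

\begin{proposition}\label{prop:steiner}
Let $P=P_{k,s}$. Every set $S\subseteq\mathbb R^d$ of at most $k+s-1$ centers satisfies
\[\alpha_{P,k}(S)\ge2\cos\frac\pi N\ge2-\frac{44s^2}{k^2}\,.\]
\end{proposition}

\begin{proof}
Let $t=2\cos(\pi/N)$. An open ball of radius $t$ meets at most one polygon. Among any three vertices of a polygon with $M\ge N$ sides, two are not consecutive, and these are at distance at least $4\cos(\pi/M)\ge2t$. So each center is at distance less than $t$ from at most two vertices, both on the same polygon.

To bring every vertex within distance less than $t$ of a center, a polygon with an odd number $M$ of sides therefore needs $(M+1)/2$ centers of its own. The total required is
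\[\frac{(2k-1)+(2s+1)}2=k+s\,.\]
Hence some vertex is at distance at least $t$ from $S$.

For the second inequality, the maximality of $N$ gives $(2s+1)(N+2)\ge2k$. Thus $N\ge\frac57(N+2)\ge\frac{10k}{21s}$, and $t\ge2-\pi^2/N^2\ge2-44s^2/k^2$.
\end{proof}

Taking $s=1$ and applying Theorem~\ref{thm:main}, we find that for all $k\ge8$ and $d\ge2$, the best factor that $k$ centers can guarantee lies between
\[2-\frac{44}{k^2}\qquad\text{and}\qquad2-\frac{1}{32k^2}\,.\]
The next proposition shows that Steiner points are needed for any improvement.

\begin{proposition}\label{prop:discrete}
Let $P=P_{k,s}$. Every set $S\subseteq P$ of at most $k+s-1$ centers satisfies $\alpha_{P,k}(S)\ge2$. In particular, for every $k\ge8$, the optimal guarantee for $k$ centers without Steiner points is exactly 2 in the plane.
\end{proposition}

\begin{proof}
A vertex is at distance at least 2 from every other vertex. The distance from a midpoint to a vertex of the same polygon increases with the angle they subtend at the polygon's center. After the two endpoints of its own side, the nearest vertices are at distance $\sqrt{5-4\cos\theta}>2$, where $\theta\ge3\pi/5$ is the interior angle.

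Each point of $P$ is therefore at distance less than 2 from at most two vertices, both on its own polygon. The count in the previous proof now applies with $t=2$. The matching upper bound is Theorem 1 of~\cite{JKL}, which provides a 2-fair set of at most $k$ centers from $P$ in any metric space.
\end{proof}

These lower bounds concern worst-case instances. Because Theorem~\ref{thm:main} allows arbitrary radii, it also gives a guarantee relative to the optimum $\alpha^*=\inf\{\alpha_{P,k}(S):S\subseteq\mathbb R^d,\ |S|\le k\}$ of a given instance. For comparison, the argument of~\cite{JKL} gives approximation ratio 4, and the method of~\cite{Plesnik} gives 2.

\begin{corollary}
A set $S$ of at most $k$ centers with $\alpha_{P,k}(S)\le\big(2-\frac1{64k^2}\big)\alpha^*$ can be found in time polynomial in $n$ and $d$.
\end{corollary}

\begin{proof}
We have $1/2\le\alpha^*\le2$. The lower bound follows as in Proposition 1 of~\cite{JKL}: some center $z$ is a nearest center for at least $n/k$ individuals, and the farthest of them, $i$, has $NR(i)\le2\|i-z\|$.

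Let $\delta=1/(128k^2)$. For each $t=\frac12(1+\delta)^j$, from $j=0$ until $t$ first exceeds 2, run at most $k$ iterations of \textsc{ShiftedKCenter} with radii $r_i=t\cdot NR(i)$. Return the fairest of these $O(k^2)$ solutions.

One value of $t$ satisfies $\alpha^*<t\le(1+\delta)\alpha^*$. For this value some set of at most $k$ points meets every ball $B_i$, so~\eqref{eq:packing} holds. By Theorem~\ref{thm:main}, each individual with $NR(i)>0$ has ratio at most $(2-\frac1{32k^2})(1+\delta)\alpha^*\le(2-\frac1{64k^2})\alpha^*$. An individual with $NR(i)=0$ has ratio 1, and her presence forces $\alpha^*\ge1$.
\end{proof}

\section{Conclusion}

In Euclidean space of dimension at least two, the guarantee of 2-fairness is optimal when centers must belong to the population, and it can always be beaten when they need not. With $k$ centers the improvement is small, but its order $1/k^2$ is the best possible. In fixed dimension, a small fraction $\epsilon\ge1/k$ of additional centers raises the optimal improvement to order $\epsilon^2$.

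We have not determined the constants in these bounds. Also, when $d$ and $s$ both grow, the improvements in Theorem~\ref{thm:extra} and Proposition~\ref{prop:steiner} differ by a factor of order $\min\{d,\log(2s)\}^2$. This factor enters only through Lemma~\ref{lem:cut}, and we do not know whether it can be removed.

\end{document}
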